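# SEPARATION, NOISE AND THE SPEED OF THE EM ALGORITHM FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm is expected to run faster when the components of a mixture are farther apart. We ask whether its large-sample local rate really is monotone, for normal mixtures in which all proportions, means and covariance matrices are estimated. If the true covariance matrices are equal and the means are dilated by a factor $\delta$, then $\delta^2\rho/(1-\rho)$ is nonincreasing for every eigenvalue $\rho$ of the limiting EM derivative. This holds for any number of components in any dimension, and the exponent is best possible. Among smooth univariate location-scale families, only the normal has a monotone spectrum. The main tool is an exact formula for the variance added by missing labels, as the least energy of a Hermite interpolant. For arbitrary covariance matrices, the formula yields a cubic law for the growth of this variance under normal noise, and the exact order of the rate under heavy noise. With unequal covariance matrices the expected behavior can fail. Moving two means apart can slow the algorithm by an arbitrarily large factor, and adding noise to one coordinate of a bivariate mixture can speed it up.

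**Key words.** normal mixtures, EM algorithm, missing information, Gaussian convolution, Hermite interpolation

## 1. Introduction

We consider mixtures

$$p(x\mid\Phi)=\sum_{i=1}^m\alpha_ip_i(x),\qquad x\in R^n,\tag{1.1}$$

of $m\ge2$ normal densities $p_i$ with means $\mu_i$ and positive-definite covariance matrices $\Sigma_i$. The proportions are positive, the pairs $(\mu_i,\Sigma_i)$ are distinct, and $\Phi$ is the vector of all $v$ free parameters. Each parameter is estimated separately, even when the true covariance matrices happen to coincide.

Let $X$ be an observation and $Z$ its label. Write $I$ for the Fisher information matrix of $X$, and $I_c$ for that of $(Z,X)$. Redner and Walker [20, Thm. 5.2 and its proof] showed that the derivative of the EM map at the consistent root of the likelihood equations converges almost surely as the sample grows. In the form given by Dempster, Laird and Rubin [9], the limit is $\mathrm{Id}-I_c^{-1}I$. We denote its eigenvalues by $1>\rho_1\ge\cdots\ge\rho_v\ge0$ and put

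$$\omega_k=\frac{\rho_k}{1-\rho_k},\qquad W=I^{-1}-I_c^{-1}.$$

The number of iterations needed to reduce the error by a factor $e$ is $1/\log(1/\rho_1)$, which lies between $\omega_1$ and $\omega_1+1$. The matrix $W$ is the asymptotic covariance added by the absence of labels, and the $\omega_k$ are the eigenvalues of $I_cW$.

*Example 1.1.* Redner and Walker computed $I^{-1}$, and ran the algorithm on samples of size 1000, for two univariate components with unit variances and $\alpha_1=.3$ [20, Tables 3.3, 6.1]. As the distance between the means fell through $6,4,3,2$, the observed rate rose through $.2143,.7864,.9280,.9849$. At distances $1.5$ and $1$ it fell back to $.9814$ and $.9728$, which they regarded as an apparent anomaly.

That judgment presupposes that the limiting rate is monotone in the separation. We have not found this proved, or posed as a question. Shrinking the separation amounts to adding noise, and noise reduces information. But it reduces both $I$ and $I_c$, so this says nothing about their ratio or about $W$.

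After a review of earlier work in §2, we express $W$ in §3 as the value of an interpolation problem. In §4 we deduce that independent normal noise always increases $W$. It also increases every nonzero $\rho_k$ under a bound on the spread of the covariance matrices, which for $n=1$ asks that the variances differ by a factor of at most $3/2$. For equal covariance matrices, halving the distances between the means by a dilation multiplies every $\omega_k$ by at least four.

In §5 we find the order of $\omega_1$ under heavy noise, and that of every $\omega_k$ for univariate components of equal variance. In §6 we give the two failures mentioned in the abstract and the characterization of the normal family. In §7 we return to Example 1.1.

## 2. A review of the literature

**2.1. Well separated components.** Redner and Walker [20, §5] explained why $\rho_1$ is near $0$ for well separated components and near $1$ for poorly separated ones. Ma, Xu and Jordan [18] bounded the rate by a power of an overlap measure as the overlap tends to zero. Contraction bounds under separation conditions were obtained by Balakrishnan, Wainwright and Yu [2], Kwon and Caramanis [17], Segol and Nadler [21], and Bing, Kong and Li [4]. Cortés Oyarce and Petrache [7] showed that the missing information is exponentially small in the squared separation. Daskalakis, Tzamos and Zampetakis [8] gave bounds at all separations for two equally weighted components with known covariance. These results bound the rate of a given mixture, whereas §4 compares the exact spectra of two mixtures.

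**2.2. Poorly separated components.** Hill [13] and Behboodian [3] studied the information matrix of two-component mixtures, and Chang [5] examined the effect of an additional variable. Dwivedi et al. [10] analyzed EM at singular models. The role of moments under heavy noise is well established; see Hardt and Price [12], Katsevich and Bandeira [15], and Fan et al. [11]. The last of these obtained graded asymptotics for information eigenvalues in orbit recovery. The preprint [22] finds the order of the least information eigenvalue across a degeneration of a location-scale mixture. Our §5 uses this moment principle, and what it adds are the exponents of $I$ relative to $I_c$.

**2.3. Monotonicity.** If only the proportions are unknown, noise leaves $I_c$ unchanged, and monotonicity follows from the data processing inequality. The closest result we know in method is that of Klartag and Putterman [16]. They proved that the spectrum of the Laplacian of a log-concave measure is monotone under Gaussian convolution. We also transport test functions along the heat flow and apply the min-max principle, but to a different operator and without log-concavity. The Hermite expansions used below are classical; see Janson [14].

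## 3. The cost of missing labels

We first record an elementary fact. Suppose that $q_i$ are polynomials and $Q_i$ are real polynomials of degree at most two, no two of which differ by a constant. Then

$$\sum_i q_ie^{Q_i}\equiv0\quad\text{only if every }q_i\equiv0.\tag{3.1}$$

To see this, restrict to a generic line and compare rates of growth. In particular, $I$ is positive definite.

For $g\in L^2(p_i)$, define symmetric tensors

$$a_{ij}(g)=\nabla_\mu^j\int g\,dN(\mu,\Sigma_i)\Big|_{\mu=\mu_i},\qquad j=0,1,2,\dots.$$

These are the Hermite coefficients of $g$ on the $i$th component. For a polynomial they equal $\int(\nabla^jg)\,p_i$. With $|T|_i^2=\langle T,\Sigma_i^{\otimes j}T\rangle$, Parseval's identity reads

$$\int g^2p_i=\sum_{j\ge0}\frac{|a_{ij}(g)|_i^2}{j!}.\tag{3.2}$$

The terms with $j\le2$ belong to the projection of $g$ on the polynomials of degree at most two. We denote the sum of the remaining terms by

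$$\mathcal E_i(g)=\sum_{j\ge3}\frac{|a_{ij}(g)|_i^2}{j!}.$$

A *jet* is an array $\xi=(\xi_{ij})$, where $1\le i\le m$, $0\le j\le2$, and $\xi_{ij}$ is a symmetric tensor of order $j$. The jet of $g\in L^2(p)$ is $Jg=(a_{ij}(g))_{j\le2}$.

Let $V$ be the space of functions $u(Z,X)$ that are polynomials of degree at most two in $X$ for each value of $Z$. Let $\Pi$ be the orthogonal projection on $V$. Each jet $\xi$ is the array of Hermite coefficients of exactly one $u_\xi\in V$. We have $\Pi g=u_{Jg}$, and

$$B(\xi):=Eu_\xi^2=\sum_i\alpha_i\sum_{j\le2}\frac{|\xi_{ij}|_i^2}{j!}.$$

The space $V$ is spanned by the constants and the entries of the complete-data score $S_c$. The score of $X$ is $S=E(S_c\mid X)$. Consequently,

$$\text{the eigenvalues of }E\operatorname{Var}(u\mid X)\text{ relative to }Eu^2\text{ on }V\text{ are }\rho_1,\dots,\rho_v,0.\tag{3.3}$$

Put $\ell_\xi=E(u_\xi S_c)$. Differentiating $Eu_\xi$ with the function $u_\xi$ held fixed, and using $\partial p_i/\partial\Sigma_i=\frac12\nabla^2_{\mu_i}p_i$, we get

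$$\ell_\xi^T\,d\Phi=\sum_i\Big(\xi_{i0}\,d\alpha_i+\alpha_i\langle\xi_{i1},d\mu_i\rangle+\tfrac12\alpha_i\langle\xi_{i2},d\Sigma_i\rangle\Big).\tag{3.4}$$

Thus $\ell_\xi$ depends only on $\xi$ and the proportions, and every vector in $R^v$ has this form. We write $W(\xi)=\ell_\xi^TW\ell_\xi$.

**Theorem 3.1.** *For every jet $\xi$,*

$$W(\xi)=\min\Big\{\sum_i\alpha_i\mathcal E_i(g):\ g\in L^2(p),\ Jg=\xi\Big\}.\tag{3.5}$$

*The eigenvalues of the form $W$ relative to $B$ are $\omega_1,\dots,\omega_v,0$. If $\xi$ is an eigenvector for $\omega_k>0$, then the minimum is attained at $g=E(u_\xi\mid X)/(1-\rho_k)$.*

*Proof.* Write $\ell=\ell_\xi$. Since $u_\xi-Eu_\xi=\ell^TI_c^{-1}S_c$, we have $\operatorname{Var}u_\xi=\ell^TI_c^{-1}\ell$. If $Jg=\xi$, then $g-u_\xi$ is orthogonal to $V$. Hence

$$E(gS)=E(gS_c)=\ell,\qquad \operatorname{Var}g=\ell^TI_c^{-1}\ell+\sum_i\alpha_i\mathcal E_i(g).$$

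The Cramér–Rao inequality gives $\operatorname{Var}g\ge\ell^TI^{-1}\ell$, with equality for $g=\ell^TI^{-1}S+Eu_\xi$. For this $g$, the difference $g-u_\xi$ is orthogonal to $S_c$ and to the constants, so $Jg=\xi$. This proves (3.5).

The jet of the constant function is a null vector of $W$. On its $B$-orthogonal complement, $B(\xi)=\ell^TI_c^{-1}\ell$, which identifies the eigenvalues. An eigenvector for $\omega_k>0$ lies in this complement and satisfies $I^{-1}\ell=(1+\omega_k)I_c^{-1}\ell$. The last assertion follows. ∎

By (3.5), $W(\xi)=0$ exactly when $\xi$ is the jet of a single polynomial of degree at most two. So exactly $n(n+3)/2$ of the $\rho_k$ vanish.

## 4. Monotonicity

Let $Y$ be independent of $(Z,X)$ and normal with mean zero and positive-semidefinite covariance matrix $\Gamma$. Then $X+Y$ has a density of the form (1.1), with covariance matrices $\Sigma_i+\Gamma$. We mark quantities belonging to this mixture with a superscript $\Gamma$.

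**Theorem 4.1.** *Suppose that $0<\theta_-\le\theta_+\le1$ and that*

$$\theta_-(\Sigma_i+\Gamma)\le\Sigma_i\le\theta_+(\Sigma_i+\Gamma),\qquad i=1,\dots,m.$$

*Then $W\le\theta_+^3W^\Gamma$ in the positive-semidefinite order, and*

$$\omega_k\le\theta_+^3\theta_-^{-2}\,\omega_k^\Gamma,\qquad k=1,\dots,v.\tag{4.1}$$

*In particular, $W\le W^\Gamma$ always holds.*

*Proof.* Fix $\xi$, let $g$ attain the minimum in (3.5) for the noisy mixture, and put $\bar g(x)=Eg(x+Y)$. By Jensen's inequality, $\bar g\in L^2(p)$. For all $\mu$,

$$\int\bar g\,dN(\mu,\Sigma_i)=\int g\,dN(\mu,\Sigma_i+\Gamma).$$

Therefore $a_{ij}(\bar g)=a_{ij}^\Gamma(g)$ for every $i$ and $j$, and in particular $J\bar g=\xi$. Since $\Sigma_i^{\otimes j}\le\theta_+^j(\Sigma_i+\Gamma)^{\otimes j}$ and only orders $j\ge3$ enter the energy, $\mathcal E_i(\bar g)\le\theta_+^3\mathcal E_i^\Gamma(g)$. Hence $W(\xi)\le\theta_+^3W^\Gamma(\xi)$. By (3.4), $\ell_\xi$ is the same for both mixtures, so this is the matrix inequality.

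Only orders $j\le2$ enter $B$, so $B(\xi)\ge\theta_-^2B^\Gamma(\xi)$. The min-max principle now gives (4.1). ∎

**Corollary 4.2.** *Suppose that $\sigma^2\Gamma\le\Sigma_i\le\frac32\sigma^2\Gamma$ for some $\sigma>0$ and all $i$. Then each nonzero $\rho_k$ of the mixture with covariance matrices $\Sigma_i+s\Gamma$ is strictly increasing in $s\ge0$.*

*Proof.* The hypothesis persists with $\sigma^2+s$ in place of $\sigma^2$, so it suffices to compare $0$ with $s>0$. Put $r=s/\sigma^2$. We may take $\theta_+^{-1}=1+2r/3$ and $\theta_-^{-1}=1+r$, and $(1+2r/3)^3>(1+r)^2$. ∎

We can now answer the question raised by Example 1.1.

**Theorem 4.3.** *Fix the proportions, distinct points $c_1,\dots,c_m\in R^n$, and a positive-definite matrix $\Sigma$. Let $\mu_i=\delta c_i$ and $\Sigma_i=\Sigma$. Then the following hold for $\delta>0$.*

(i) *Each $\delta^2\omega_k(\delta)$ is nonincreasing. In particular, each nonzero $\rho_k(\delta)$ is strictly decreasing.*

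(ii) *Let $K_\delta$ be the diagonal matrix with entries $\delta^3$ for the proportions, $\delta^2$ for the means and $\delta$ for the covariances. Then $K_\delta W(\delta)K_\delta$ is nonincreasing in the positive-semidefinite order.*

*Proof.* The variable $X/\delta$ has component means $c_i$ and covariance matrices $s\Sigma$, where $s=\delta^{-2}$. This rescaling leaves the $\omega_k$ unchanged and replaces $W$ by $s^3K_\delta WK_\delta$. For $s'>s$, apply Theorem 4.1 to the rescaled mixture with $\Gamma=(s'-s)\Sigma$ and $\theta_\pm=s/s'$. ∎

Theorem 5.3 below shows that the exponent $2$ in (i) cannot be raised. The exponent $3$ in Theorem 4.1 therefore cannot be raised either.

If a fixed fraction $\beta<1$ of the observations is labeled at random, each $\rho_k$ is multiplied by $1-\beta$, so it remains monotone. Also, since $\rho_v=0$, the best step length in the relaxed iteration of [20, (5.6)] is $2/(2-\rho_1)$. In the setting of Theorem 4.3 it decreases strictly from $2$ to $1$ as $\delta$ increases.

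## 5. Poorly separated components

Fix the proportions and distinct pairs $(c_i,A_i)$, with each $A_i$ positive semidefinite. In this section

$$\mu_i=c_i,\qquad\Sigma_i=A_i+s\,\mathrm{Id},\qquad s\to\infty.\tag{5.1}$$

The case $A_i=0$ is that of Theorem 4.3, with $\Sigma=\mathrm{Id}$ and $s=\delta^{-2}$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $s$, and $|\cdot|$ denotes a Euclidean norm. If $\xi^j$ is the part of $\xi$ of order $j$, then

$$B(\xi)\asymp|\xi^0|^2+s|\xi^1|^2+s^2|\xi^2|^2.\tag{5.2}$$

Let $P_d$ be the space of polynomials of degree at most $d$. For a polynomial $G$, let $\mathcal JG$ be the jet with entries $\int\nabla^jG\,dN(c_i,A_i)$. When $A_i=0$, these are the ordinary derivatives of $G$ at the points $c_i$.

We identify linear functionals on jets with $m$-tuples $U$ of polynomials $U_i(z)=\sum_{j\le2}\langle U_{ij},z^{\otimes j}\rangle$, through $\langle U,\xi\rangle=\sum_{i,j}\langle U_{ij},\xi_{ij}\rangle$. Put

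$$F_U(z)=\sum_iU_i(z)\exp\big(c_i^Tz+\tfrac12z^TA_iz\big).$$

Expanding $e^{z^Tx}$ in powers of $z$ shows that $\langle U,\mathcal JG\rangle=F_U(\nabla)G(0)$. Thus $U$ annihilates $\mathcal JP_{d-1}$ if and only if $F_U=O(|z|^d)$ at the origin. By (3.1), $F_U\not\equiv0$ for $U\ne0$, so every jet has the form $\mathcal JG$.

**Lemma 5.1.** *Let $d\ge3$ and $1\le l\le m$.*

(i) *For each $G\in P_d$ there is a polynomial $g$, independent of $l$, such that $Jg=\mathcal JG$ and*

$$\mathcal E_l(g)=s^d|\nabla^dG|^2/d!+O(s^{d-1}|G|^2).$$

(ii) *If $F_U(z)=\langle F_d,z^{\otimes d}\rangle+O(|z|^{d+1})$ with $F_d$ symmetric, then for all large $s$ and all $g\in L^2(p)$,*

$$\langle U,Jg\rangle^2\le\big(d!\,|F_d|^2+O(s^{-1})\big)\,s^{-d}\,\mathcal E_l(g).$$

*The estimates are uniform when $c_i$, $A_i$ and $U$ range over bounded sets.*

*Proof.* For (i), take the polynomial $g$ whose convolution with $N(0,s\,\mathrm{Id})$ is $G$. Then $a_{lj}(g)=\int\nabla^jG\,dN(c_l,A_l)$ for all $j$, and the estimate follows.

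For (ii), put $f=\sum_iU_i(-\nabla)p_i$, so that $\langle U,Jg\rangle=\int gf$. For large $s$ we have $\Sigma_i<2\Sigma_l$ for all $i$, and hence $f/p_l\in L^2(p_l)$. The generating function of its Hermite coefficients is

$$\int f(x)e^{z^T(x-\mu_l)-z^T\Sigma_lz/2}\,dx=F_U(z)e^{-c_l^Tz-z^TA_lz/2}=:\sum_{j\ge d}\langle F_j,z^{\otimes j}\rangle.$$

This function is independent of $s$ and has the same leading term as $F_U$. By (3.2),

$$\int gf=\sum_{j\ge d}\langle a_{lj}(g),F_j\rangle,\qquad \int\frac{f^2}{p_l}=\sum_{j\ge d}j!\,\langle F_j,(\Sigma_l^{-1})^{\otimes j}F_j\rangle.$$

The second identity, at one fixed large value of $s$, shows that $\sum_j j!\,s_0^{-j}|F_j|^2$ is finite for some $s_0$, uniformly on bounded sets. Since $\Sigma_l\ge s\,\mathrm{Id}$, the first identity and the Cauchy–Schwarz inequality give

$$\Big(\int gf\Big)^2\le\mathcal E_l(g)\sum_{j\ge d}j!\,s^{-j}|F_j|^2.$$

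This proves (ii). ∎

For $j=0,1,2$, let $D_j$ be the least $d$ such that $\mathcal JP_d$ contains every jet whose nonzero entries all have order $j$. Put $D=\max_j(D_j-j)$.

**Theorem 5.2.** *For the mixtures (5.1), $\omega_1\asymp s^D$. If all $A_i=0$, then $D=D_0$. In that case $D$ is the least $d$ for which polynomials in $P_d$ can take arbitrary values at $c_1,\dots,c_m$ with zero gradient and zero Hessian at each of these points.*

*Proof.* A polynomial $G\in P_2$ for which $\mathcal JG$ has only entries of order zero is constant. Since $m\ge2$, it follows that $D\ge D_0\ge3$. By (3.5), Lemma 5.1(i) and (5.2),

$$W(\xi)\le3\sum_jW(\xi^j)\lesssim\sum_js^{D+j}|\xi^j|^2\lesssim s^DB(\xi).$$

Conversely, choose $j$ with $D_j=D+j$, and a jet $\xi$ of pure order $j$ outside $\mathcal JP_{D_j-1}$. Some $U$ annihilates that space and has $\langle U,\xi\rangle\ne0$. Lemma 5.1(ii) gives $W(\xi)\gtrsim s^{D+j}$, while $B(\xi)\asymp s^j$.

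Finally, suppose that all $A_i=0$. Let $G_i\in P_{D_0}$ agree to second order with $1$ at $c_i$, and with $0$ at the other points. Multiplying $G_i$ by homogeneous polynomials of degree $j$ in $x-c_i$ shows that $D_j\le D_0+j$. ∎

**Theorem 5.3.** *In Theorem 4.3, let $n=1$. As $\delta\to0$, the $3m-3$ nonzero $\omega_k$ have exact orders $\delta^{-2r}$, one for each*

$$r\in\{1,2,\dots,3m-1\}\setminus\{m,2m\}.$$

*Proof.* By Hermite interpolation, each jet equals $\mathcal JG$ for a unique $G=\sum_{d<3m}\gamma_dx^d$. The functional $\gamma_d$ annihilates $\mathcal JP_{d-1}$. Applying Lemma 5.1(i) to each monomial, and Lemma 5.1(ii) to each $\gamma_d$, we obtain

$$W(\xi)\asymp\sum_{d=3}^{3m-1}s^d\gamma_d^2.\tag{5.3}$$

Put $d_b=(3-b)m+b-1$, so that $d_3,d_2,d_1,d_0$ are $2,\ m+1,\ 2m,\ 3m-1$. Let $b\in\{0,1,2\}$ and $d_{b+1}<d\le d_b$. We claim that the $(d+1)$st smallest eigenvalue of $W$ relative to $B$ has order $s^{d-b}$. The differences $d-b$ are exactly the listed values of $r$.

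For the upper bound, let $G\in P_d$. Then $G^{(b)}$ has degree less than $(3-b)m$, so it is determined by the entries of $\xi$ of order at least $b$. By (5.2) and (5.3), $W\lesssim s^{d-b}B$ on the $(d+1)$-dimensional space $\mathcal JP_d$.

For the lower bound, impose the following $d$ linear conditions:

- the entries of $\xi$ of order greater than $b$ vanish;
- $\gamma_0=\cdots=\gamma_b=0$;
- $\gamma_j=0$ for $d_{b+1}<j<d$.

Suppose that in addition $\gamma_j=0$ for all $j\ge d$. Then $G^{(b+1)}$ has degree less than $(2-b)m$ and has that many zeros, counted with multiplicity. So it vanishes, and $G=0$. It follows that $\sum_{j\ge d}\gamma_j^2\gtrsim|\xi|^2$ on the subspace defined by the $d$ conditions. On this subspace $W\gtrsim s^d|\xi|^2$ and $B\lesssim s^b|\xi|^2$. The min-max principle proves the claim. ∎

*Example 5.1.* For two univariate components the three orders are $\delta^{-2}$, $\delta^{-6}$ and $\delta^{-10}$. In any dimension, collinear means give $D=3m-1$, while affinely independent means give $D=5$ for every $m$. In both cases the lower bound follows by restricting to a line. The upper bounds follow by using polynomials in one coordinate, which in the second case are the polynomials $10b_i^3-15b_i^4+6b_i^5$ in the barycentric coordinates $b_i$.

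Thus an equilateral triangle of means with side $\delta$ has $\omega_1\asymp\delta^{-10}$. Three collinear means with spacing $2\delta$ have $\omega_1\asymp\delta^{-16}$, although every pairwise distance is larger. So the dilation in Theorem 4.3 cannot be replaced by an arbitrary expansion.

## 6. Limits of monotonicity

**6.1. Unequal variances.** Consider the mixture

$$\alpha_1N(0,s)+\alpha_2N(t,s+1).\tag{6.1}$$

Here $F_U=U_1+U_2e^{tz+z^2/2}$. Write $e^{tz+z^2/2}=\sum_j h_jz^j$, so that

$$h_1=t,\quad h_2=\frac{t^2+1}2,\quad h_3=\frac{t^3+3t}6,\quad h_4=\frac{t^4+6t^2+3}{24},\quad h_5=\frac{t^5+10t^3+15t}{120}.$$

The polynomial $U_1$ can cancel the terms of degree at most two. For $j\ge3$, the coefficient of $z^j$ in $F_U$ is $U_{20}h_j+U_{21}h_{j-1}+U_{22}h_{j-2}$. Direct calculation gives

$$\Delta(t):=\det\begin{pmatrix}h_3&h_2&h_1\\h_4&h_3&h_2\\h_5&h_4&h_3\end{pmatrix}=\frac{t(t^8+18t^4-135)}{8640},$$

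$$h_2^2-h_1h_3=\frac{t^4+3}{12},\qquad C(t):=h_3^2-h_2h_4=\frac{t^6+3t^4+9t^2-9}{144}.\tag{6.2}$$

Up to normalization, $\Delta$ is the Jacobian of the moment equations of Pearson [19]. It is also a generalized Hermite polynomial in the sense of [6]. Its positive zero is $t_*=(6\sqrt6-9)^{1/4}\approx1.545$.

**Theorem 6.1.** *For the mixture (6.1) with fixed proportions, the value of $\omega_1$ at $t=t_*$ exceeds its value at $t=1$ by a factor $\gtrsim s$ as $s\to\infty$.*

*Proof.* Since $\Delta(1)\ne0$, at $t=1$ no nonzero $U$ has $F_U=O(z^6)$. Hence $\mathcal JP_5$ contains every jet, and $D\le5$.

At $t=t_*$, take the coefficients of $U_2$ to be the cofactors of the first row of the matrix above. With the appropriate $U_1$, this gives $F_U=O(z^6)$ and $U_{20}=C(t_*)>0$. So some jet of order zero lies outside $\mathcal JP_5$, and $D\ge6$. Now apply Theorem 5.2. ∎

The variance ratio in (6.1) tends to one. Thus monotonicity in the distance between the means fails for variance ratios arbitrarily close to one, although monotonicity under noise holds there by Corollary 4.2.

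**6.2. Noise that accelerates the algorithm.** The next result shows that the hypothesis of Corollary 4.2 cannot simply be omitted.

**Theorem 6.2.** *There is a mixture of two bivariate normal densities for which adding independent normal noise to the second coordinate strictly decreases $\rho_1$.*

*Proof.* Fix $\alpha_2<\alpha_1$. We first select a univariate mixture and then adjoin a coordinate.

*Step 1.* Consider (6.1) with $t\in[\frac12,1]$. All estimates are uniform on this interval, where $\Delta\ne0$. Each jet is $\mathcal JG$ for a unique $G\in P_5$. Let $U^t$ be the functional giving the coefficient of $x^5$. It spans the annihilator of $\mathcal JP_4$, and $F_{U^t}=z^5/120+O(z^6)$. The vanishing of the coefficients of $1$, $z^3$ and $z^4$, together with (6.2), gives

$$U^t_{10}=-U^t_{20}\ne0,\qquad U^t_{22}/U^t_{20}=12C(t)/(t^4+3).$$

By Lemma 5.1, $\omega_1\asymp s^5$, and $W(\eta)\lesssim s^4|\eta|^2$ on the hyperplane $\mathcal JP_4$. Hence $\omega_1$ is simple for large $s$. Choose a corresponding eigenvector $\xi$, continuous in $t$, with $B(\xi)=1$.

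Define $\hat U$ by $\langle\hat U,\eta\rangle=B(\xi,\eta)$, where $B(\cdot,\cdot)$ is the associated bilinear form. Explicitly, $\hat U_{ij}=\alpha_i\Sigma_i^j\xi_{ij}/j!$. The eigenvalue equation and the Cauchy–Schwarz inequality give

$$|\langle\hat U,\eta\rangle|=\omega_1^{-1}|W(\xi,\eta)|\le\omega_1^{-1/2}W(\eta)^{1/2}.$$

So $\hat U$ is bounded, and its restriction to $\mathcal JP_4$ is $O(s^{-1/2})$. Boundedness also gives $1=B(\xi)=\sum_i\hat U_{i0}^2/\alpha_i+o(1)$. Therefore $\hat U=\kappa U^t+o(1)$, with $|\kappa|$ bounded away from zero.

Since $C(\frac12)<0<C(1)$, for each large $s$ there is a $t$ at which $\hat U_{22}=0$. We fix this $t$ and put $u=u_\xi$. Write $\|w\|_i^2=\alpha_i\int w(i,x)^2p_i(x)\,dx$. We have shown that

$$u(2,\cdot)\text{ has degree at most one},\qquad\|u\|_2^2=\alpha_1+o(1).\tag{6.3}$$

*Step 2.* Put $\rho=\rho_1$ and $g=E(u\mid X)/(1-\rho)$. By Theorem 3.1, $Jg=\xi$ and $\alpha_1\mathcal E_1(g)+\alpha_2\mathcal E_2(g)=\omega_1$. The two parts of Lemma 5.1 give

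$$\omega_1\le120s^5\langle U^t,\xi\rangle^2+O(s^4),\qquad\mathcal E_l(g)\ge(120+o(1))s^5\langle U^t,\xi\rangle^2\quad(l=1,2).$$

Since $\omega_1\asymp s^5$, it follows that $\mathcal E_2(g)/\omega_1\to1$.

Let $w=u-E(u\mid X)=\rho u-(1-\rho)(g-u)$. Then $E(w\mid X)=0$, $\Pi w=\rho u$ and $E(\Pi w)^2=\rho Ew^2$. By (6.3),

$$\|\Pi w\|_2^2-\rho\|w\|_2^2=\rho^2(1-\rho)\Big(\|u\|_2^2-\frac{\alpha_2\mathcal E_2(g)}{\omega_1}\Big)=\rho^2(1-\rho)\big(\alpha_1-\alpha_2+o(1)\big).\tag{6.4}$$

Fix $s$ so large that this is positive.

*Step 3.* Adjoin a coordinate $Y$, independent of $X$ given $Z$, with law $N(0,1)$ in the first component and $N(a,1)$ in the second. Let $\rho(a)$ be the largest eigenvalue for this bivariate mixture. It is continuous in $a$. At $a=0$, the form (3.3) splits according to Hermite degree in $Y$ into the univariate form and restrictions of it. Thus $\rho(0)=\rho$.

Let $\varphi$ be the standard normal density, and define

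$$\tilde w(1,x,y)=w(1,x),\qquad\tilde w(2,x,y)=w(2,x)\,\varphi(y)/\varphi(y-a).$$

Then $E(\tilde w\mid X,Y)=0$. With $\tilde u$ the projection of $\tilde w$ on the bivariate space $V$, (3.3) gives

$$E\tilde u^2=E\big[\tilde w\,(\tilde u-E(\tilde u\mid X,Y))\big]\le\big(\rho(a)\,E\tilde w^2\,E\tilde u^2\big)^{1/2}.$$

So $\rho(a)\ge E\tilde u^2/E\tilde w^2$. Under $N(a,1)$, the factor $\varphi(y)/\varphi(y-a)$ has squared norm $e^{a^2}$, and its Hermite expansion begins with $1-a(y-a)$. Since $(\Pi w)(2,\cdot)$ has degree at most one,

$$E\tilde w^2=\|w\|_1^2+e^{a^2}\|w\|_2^2,\qquad E\tilde u^2\ge\|\Pi w\|_1^2+(1+a^2)\|\Pi w\|_2^2.$$

By (6.4), $E\tilde u^2-\rho E\tilde w^2>0$ for small $a\ne0$. Hence $\rho(a)>\rho(0)$ for such $a$. After rescaling, adding noise of variance $\tau$ to $Y$ replaces $a$ by $a/\sqrt{1+\tau}$. For large $\tau$ this decreases the rate. ∎

**6.3. Other families.** Let $f$ be a positive, continuously differentiable density on $R$. Put $\psi=-f'/f$, and assume that $\int(1+x^2)\psi^2f<\infty$. Consider the mixture $\alpha_1f(x)+\alpha_2f(x-\delta)$ with fixed positive proportions. The proportion, both locations and both scales are estimated, and $\rho_1(\delta),\dots,\rho_5(\delta)$ are defined as before.

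**Theorem 6.3.** *All five $\rho_k(\delta)$ are nonincreasing in $\delta>0$ if and only if $f$ is normal.*

*Proof.* Sufficiency follows from Theorem 4.3. For necessity, let $L=\operatorname{span}\{1,\psi,x\psi\}$. This space has dimension three, because $\psi$ is continuous and takes both signs. Let $L_\delta$ be its translate by $\delta$. Statement (3.3) holds with $V=L\oplus L_\delta$, and

$$E\operatorname{Var}(u\mid X)=\int(u_1-u_2)^2\,\frac{\alpha_1\alpha_2f(x)f(x-\delta)}{\alpha_1f(x)+\alpha_2f(x-\delta)}\,dx.$$

Take $u=(q,q(\cdot-\delta))$ with $q\in L$. Then $Eu^2=\int q^2f$. The integrand above tends pointwise to zero as $\delta\to0$, and it is bounded by $2(q^2f)(x)+2(q^2f)(x-\delta)$. By generalized dominated convergence, the integral tends to zero. So the three smallest eigenvalues in (3.3) tend to zero as $\delta\to0$.

If these eigenvalues are nonincreasing, they vanish for every $\delta$. The null space of the form is isomorphic to $L\cap L_\delta$, so $L=L_\delta$ for every $\delta$. A finite-dimensional translation-invariant space of continuous functions is closed under differentiation, and over the complex numbers it is spanned by functions $x^je^{\lambda x}$ [1].

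Suppose that $\psi$ has a term with $\lambda\ne0$. Since $x\psi\in L$, we get $L=\operatorname{span}\{1,e^{\lambda x},xe^{\lambda x}\}$, and $\psi$ is a multiple of $e^{\lambda x}$. Then $\lambda$ is real and $\psi$ has one sign, which is impossible. So $\psi$ is a polynomial. As $x\psi\in L$ and $\dim L=3$, its degree is at most one, and $f$ is normal. ∎

## 7. Comparison with computed values

We return to Example 1.1, with $\delta$ the distance between the means. Subtracting the labeled-sample variances from Table 3.3 of [20] gives diagonal entries of $W$. Table 7.1 shows three of them, scaled as in Theorem 4.3(ii). Its last column is obtained from the rates observed in Table 6.1 of [20].

TABLE 7.1. *Scaled values derived from the computations in* [20].

| $\delta$ | $\delta^6W_{\alpha_1}$ | $\delta^4W_{\mu_1}$ | $\delta^2W_{\sigma_1^2}$ | observed $\delta^2\rho/(1-\rho)$ |
|---|---|---|---|---|
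| 0.5 | 87000 | 240000 | 26000 | 14 |
| 1.0 | 8600 | 23000 | 2600 | 36 |
| 1.5 | 2700 | 7200 | 850 | 120 |
| 2.0 | 1300 | 3400 | 430 | 260 |
| 3.0 | 480 | 1300 | 190 | 120 |
| 4.0 | 230 | 610 | 110 | 59 |

The three information columns decrease, as the theorem requires. The observed rates obey the same law for $\delta\ge2$ and violate it below. The anomaly is therefore not a property of the limiting EM derivative. At $\delta=1$, the tabulated variance of $\alpha_1$ already implies $\omega_1>4\times10^4$, against an observed value of $36$. Our results do not determine whether the limits reached in those runs were maximum-likelihood estimates.

Formula (3.5) also gives explicit bounds. Taking $G=10x^3-15x^4+6x^5$ in the proof of Lemma 5.1(i) shows that, for unit variances and any proportions,

$$W_{\alpha_1}\le600\,\delta^{-6}+5400\,\delta^{-8}+4320\,\delta^{-10}.$$

By Lemma 5.1(ii), the last term is the exact asymptotic value as $\delta\to0$. At $\delta=0.2$ the bound is $4.43\times10^{10}$, and the tabulated value is $4.39\times10^{10}$.

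One natural case remains open. The example in Theorem 6.2 needs two dimensions, and Corollary 4.2 covers univariate mixtures only when the variance ratio is at most $3/2$. We do not know whether normal noise can decrease $\rho_1$ for a univariate mixture with a larger ratio. By Theorem 4.1, it cannot decrease $W$.
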